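# Dynamic LATEs from Entry Dates: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single lottery can change both whether and when people begin an irreversible treatment. Ferman and Tecchio showed that per-period instrumental variable (IV) estimands then combine effects across latent groups and treatment lengths, with weights that can be negative. This paper gives a short proof of their decomposition, under the same assumptions and for any number of periods. The proof subtracts a unit's outcomes under the two assignments and reads the latent groups off its two potential entry dates. Their point and partial identification results follow in a few lines each, and their simpler bounds turn out to need no sign restriction.

## 1 Introduction

Applied work often follows people for years after a one-time instrument has been assigned. Those who lose a training lottery may enroll later, and those whose first fertility treatment fails may have a child later (Lundborg, Plug and Rasmussen 2017). A comparison by assignment in a later year therefore involves people who have been treated for different lengths of time.

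Ferman and Tecchio (2025, first circulated in 2023; henceforth FT) determine what this comparison identifies. Their main result, Proposition 3.1, writes each reduced form (RF) and first stage as a signed sum over histories of compliance types. Monotonicity is required only in the first period. Their proof expands a conditional mean forward through nested transition probabilities and collapses it backward by iterated expectations. It then transfers the calculation to two further families of histories and reindexes the resulting double sums.

This paper proves the same statement without those steps. A unit's outcome is its untreated outcome plus the effect of entering treatment when it did. The difference between assignments is thus a sum over entry dates, already in the order that the proposition requires, and a three-row table names its terms. The whole argument is in Appendix A.1 and invokes no earlier identification result. FT's other general results are derived from it. Apart from a small improvement of their bounds, the propositions below are theirs.

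The ingredients come from two strands of the literature. Subtracting unit-level outcomes and splitting by the sign of the change in treatment is the argument of Imbens and Angrist (1994) and Angrist, Imbens and Rubin (1996). Expanding outcomes in indicators of treatment values is standard for multi-valued treatments (Angrist and Imbens 1995; Heckman and Pinto 2018), and describing an irreversible treatment by its entry date is standard in difference-in-differences (Athey and Imbens 2022). FT themselves interpret their groups as units that switch into treatment at a given date, although their proof is organized by the date at which the two treatment paths first differ. The contribution here is to make that interpretation carry the entire proof.

The closest related analysis is Angrist et al. (2026), whose potential exposure times contain the same information as entry dates. They impose monotonicity in every period and identify incremental effects through the average causal response theorem. FT's decomposition allows later defiers and measures every effect against no treatment, so it is simpler to expand in those effects from the start. Other work on binary instruments for multi-valued treatments includes Vohra and Goldin (2024), Angrist, Santos and Tecchio (2025), and Rose and Shem-Tov (2026). Related corrections for delayed treatment appear in Cellini, Ferreira and Rothstein (2010) and Bensnes, Huitfeldt and Leuven (2023).

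Section 2 sets up the model and illustrates the argument with two periods. Section 3 states the general results, and Section 4 concludes. Appendix A contains the proofs, and Appendix B compares the bounds with FT's.

## 2 Two-period setting

The model is FT's, with the unit index suppressed. It is written for periods $t\in\{1,\dots,T\}$, and the results of this section take $T=2$.

There is a binary instrument $Z$ with $0<\mathbb P(Z=1)<1$. Potential treatments are $D_t(z)\in\{0,1\}$, the observed treatment is $D_t=D_t(Z)$, and nobody is treated before period 1. Under assignment $z$, the potential outcome at $t$ is $Y_t(0,z)$ if treatment has not begun and $Y_t(1,\tau,z)$ if it began at $t-\tau$. The observed outcome $Y_t$ is the one that matches the realized assignment and treatment.

**Assumption 2.1 (Irreversibility).** $D_1\le\dots\le D_T$ almost surely.

**Assumption 2.2 (Instrument validity).**

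1. *Exclusion:* $Y_t(0,z)=Y_t(0)$ and $Y_t(1,\tau,z)=Y_t(1,\tau)$ for all $t$, $z$ and $0\le\tau<t$.
2. *Independence:* for each $t$, $Z$ is independent of the vector consisting of $Y_t(0)$, $(Y_t(1,\tau))_{0\le\tau<t}$ and $(D_j(0),D_j(1))_{j\le t}$.
3. *First-period relevance:* $\mathbb E[D_1\mid Z=1]\ne\mathbb E[D_1\mid Z=0]$.
4. *First-period monotonicity:* $D_1(1)\ge D_1(0)$ almost surely.

The reduced form and first stage are

$$RF_t=\mathbb E[Y_t\mid Z=1]-\mathbb E[Y_t\mid Z=0],\qquad FS_t=\mathbb E[D_t\mid Z=1]-\mathbb E[D_t\mid Z=0].$$

At $t$, a unit is an always-taker ($AT_t$), complier ($C_t$), defier ($F_t$) or never-taker ($NT_t$) according as $(D_t(1),D_t(0))$ equals $(1,1)$, $(1,0)$, $(0,1)$ or $(0,0)$. A latent group $g$ is an intersection of such events, written as a list. Define

$$\Delta_t^\tau(g)=\mathbb E[Y_t(1,\tau)-Y_t(0)\mid g],\qquad \lambda_t=\Delta_t^{t-1}(C_1).$$

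The targets $\lambda_t$ are the *dynamic local average treatment effects* (LATEs). Expectations appearing in the statements are taken to be finite, and groups of probability zero contribute zero to sums.

The argument uses the two *entry dates*

$$S_z=\min\{j:D_j(z)=1\},\qquad z\in\{0,1\},$$

where $S_z=\infty$ if the unit is never treated under $z$.

### 2.1 Decomposition of RF and IV estimands

Let $\delta_1=Y_2(1,1)-Y_2(0)$ and $\delta_2=Y_2(1,0)-Y_2(0)$ be the effects on the second-period outcome of entering at dates 1 and 2.

*Table 1. Latent groups and the change in $Y_2$ when assignment moves from 0 to 1.*

| | $S_0=1$ | $S_0=2$ | $S_0=\infty$ |
|---|---|---|---|
| $S_1=1$ | $AT_1$: $0$ | $(C_1,AT_2)$: $\delta_1-\delta_2$ | $(C_1,C_2)$: $\delta_1$ |
| $S_1=2$ | ruled out | $(NT_1,AT_2)$: $0$ | $(NT_1,C_2)$: $\delta_2$ |
| $S_1=\infty$ | ruled out | $(NT_1,F_2)$: $-\delta_2$ | $(NT_1,NT_2)$: $0$ |

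The reduced form is the population average of these changes.

**Proposition 2.1.** *Under Assumptions 2.1 and 2.2,*

$$\begin{aligned}RF_2={}&\mathbb P(C_1)\lambda_2+\mathbb P(NT_1,C_2)\Delta_2^0(NT_1,C_2)\\&-\mathbb P(C_1,AT_2)\Delta_2^0(C_1,AT_2)-\mathbb P(NT_1,F_2)\Delta_2^0(NT_1,F_2).\end{aligned}\tag{1}$$

*Replacing each of the four effects by one gives $FS_2$.*

*Proof.* Take $t=2$ in Proposition 3.1. ∎

### 2.2 Point identification of dynamic LATEs

Call the effects $\Delta_2^0(g)$ in (1), for groups of positive probability, the *late-entry effects*. If they all equal $\lambda_2$, then $RF_2=FS_2\lambda_2$, so the usual IV ratio recovers the target whenever it is defined. If they all equal $\lambda_1$, the first period supplies a correction.

**Proposition 2.2.** *Under Assumptions 2.1 and 2.2, if every late-entry effect equals $\lambda_1$, then*

$$\lambda_2=\frac{RF_2}{FS_1}+\frac{FS_1-FS_2}{FS_1}\cdot\frac{RF_1}{FS_1}.$$

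*Proof.* Take $T=2$ in Proposition 3.2. ∎

### 2.3 Partial identification of dynamic LATEs

A range for the late-entry effects gives a range for the target.

**Proposition 2.3.** *Let Assumptions 2.1 and 2.2 hold, let every late-entry effect lie in $[a,b]$, where $a\le b$, and put $q_z=\mathbb P(D_2>D_1\mid Z=z)$. Then*

$$\frac{RF_2+aq_0-bq_1}{FS_1}\le\lambda_2\le\frac{RF_2+bq_0-aq_1}{FS_1}.$$

*If the late-entry effects also coincide, then $FS_1\lambda_2-RF_2$ lies between $a(FS_1-FS_2)$ and $b(FS_1-FS_2)$.*

*Proof.* Take $t=2$ in Proposition 3.3. ∎

## 3 $T$-periods setting

Now let $T$ be arbitrary. Write $C_{\ell:k}=C_\ell\cap\dots\cap C_k$, and likewise for the other types.

### 3.1 Decomposition of RF and IV estimands with $T$ periods

For $2\le k\le T$, FT's two collections of groups are

$$\begin{aligned}\mathcal G_k^+&=\{(NT_{1:k-1},C_k)\}\cup\{(NT_{1:\ell-1},F_{\ell:k-1},AT_k):2\le\ell<k\},\\ \mathcal G_k^-&=\{(NT_{1:k-1},F_k),\ (C_{1:k-1},AT_k)\}\cup\{(NT_{1:\ell-1},C_{\ell:k-1},AT_k):2\le\ell<k\}.\end{aligned}$$

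The main result is the following.

**Proposition 3.1 (FT, Proposition 3.1).** *Under Assumptions 2.1 and 2.2, for $1\le t\le T$,*

$$RF_t=\mathbb P(C_1)\Delta_t^{t-1}(C_1)-\sum_{k=2}^t\sum_{g\in\mathcal G_k^-}\mathbb P(g)\Delta_t^{t-k}(g)+\sum_{k=2}^t\sum_{g\in\mathcal G_k^+}\mathbb P(g)\Delta_t^{t-k}(g)\tag{2}$$

*and*

$$FS_t=\mathbb P(C_1)-\sum_{k=2}^t\sum_{g\in\mathcal G_k^-}\mathbb P(g)+\sum_{k=2}^t\sum_{g\in\mathcal G_k^+}\mathbb P(g).\tag{3}$$

*Proof.* Given in Appendix A.1. ∎

Put $p_k^\pm=\sum_{g\in\mathcal G_k^\pm}\mathbb P(g)$ and $\rho_k=FS_{k-1}-FS_k$. Equation (3) and relevance give

$$FS_1=\mathbb P(C_1)>0,\qquad \rho_k=p_k^--p_k^+.\tag{4}$$

**Corollary 3.1 (FT, Corollary 3.1).** *Let Assumptions 2.1 and 2.2 hold, with $t\ge2$ and $FS_t\ne0$. Then $RF_t/FS_t$ combines the effects in (2) with weights that total one. Some weight is negative if $FS_k<FS_{k-1}$ for some $k\in\{2,\dots,t\}$. The negatively weighted terms coincide with those of $RF_t$ exactly when $FS_t>0$.*

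*Proof.* Given in Appendix A.2. ∎

### 3.2 Point identification with $T$ periods

Let $\mathcal G_k$ consist of the groups in $\mathcal G_k^+\cup\mathcal G_k^-$ that have positive probability. The next assumption equates their effects with the dynamic LATE of the same treatment length.

**Assumption 3.1.** $\Delta_t^{t-k}(g)=\lambda_{t-k+1}$ whenever $2\le k\le t\le T$ and $g\in\mathcal G_k$.

FT's Assumption 3.3 consists of this condition together with the requirement that $\Delta_t^\tau(C_1)$ not depend on $t$. In that case the common value is $\lambda_{\tau+1}$.

**Proposition 3.2 (FT, Proposition 3.2).** *Let $\mathbf P$ be the lower triangular $T\times T$ matrix with $\mathbf P_{tt}=FS_1$ and $\mathbf P_{ts}=-\rho_{t-s+1}$ for $s<t$. Under Assumptions 2.1, 2.2 and 3.1,*

$$(\lambda_1,\dots,\lambda_T)'=\mathbf P^{-1}(RF_1,\dots,RF_T)'.$$

*Proof.* Given in Appendix A.3. ∎

### 3.3 Partial identification with $T$ periods

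FT's two pairs of bounds belong to one nested family. Fix $t\ge2$ and real numbers $a\le b$, which may depend on $t$. For $x\ge0$, define

$$I(x)=\left[\frac{RF_t+a(FS_1-FS_t)-(b-a)x}{FS_1},\ \frac{RF_t+b(FS_1-FS_t)+(b-a)x}{FS_1}\right].$$

Define also the observable quantities

$$q_z=\mathbb P(D_t>D_1\mid Z=z),\qquad r=\sum_{k=2}^t\max\{FS_k-FS_{k-1},0\}.$$

**Proposition 3.3.** *Let Assumptions 2.1 and 2.2 hold, and suppose that $\Delta_t^{t-k}(g)\in[a,b]$ for all $2\le k\le t$ and $g\in\mathcal G_k$. Then*

$$\lambda_t\in I(q_1)=\left[\frac{RF_t+aq_0-bq_1}{FS_1},\ \frac{RF_t+bq_0-aq_1}{FS_1}\right].\tag{5}$$

*If, for each such $k$, the effect $\Delta_t^{t-k}(g)$ is also the same for all $g\in\mathcal G_k$, then $\lambda_t\in I(r)\subseteq I(q_1)$.*

*Proof.* Given in Appendix A.4. ∎

**Remark 1.** For $a\le0\le b$, this is FT's Proposition 3.3. For other signs they replace (5) by a formula with several cases. Appendix B shows that (5) is always at least as tight.

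## 4 Conclusion

With an irreversible treatment, a history of compliance types records two entry dates. Assignment adds the effect of entering at one date and removes the effect of entering at the other. Averaging this identity gives FT's decomposition, and the removed effects are its negative terms. Point identification then amounts to solving a triangular system, and partial identification to bounding a signed sum.

## References

Angrist, J. D., B. Ferman, C. Gao, P. Hull, O. Tecchio and R. W. Yeh (2026). "Instrumental Variables with Time-Varying Exposure: Dynamic Effects of Revascularization on Quality of Life." arXiv:2501.01623, July 2026 version.

Angrist, J. D. and G. W. Imbens (1995). "Two-Stage Least Squares Estimation of Average Causal Effects in Models with Variable Treatment Intensity." *Journal of the American Statistical Association* 90, 431–442.

Angrist, J. D., G. W. Imbens and D. B. Rubin (1996). "Identification of Causal Effects Using Instrumental Variables." *Journal of the American Statistical Association* 91, 444–455.

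Angrist, J. D., A. Santos and O. Tecchio (2025). "One Instrument, Many Treatments: Instrumental Variables Identification of Multiple Causal Effects." NBER Working Paper 34607.

Athey, S. and G. W. Imbens (2022). "Design-Based Analysis in Difference-in-Differences Settings with Staggered Adoption." *Journal of Econometrics* 226, 62–79.

Bensnes, S., I. Huitfeldt and E. Leuven (2023). "Reconciling Estimates of the Long-Term Earnings Effect of Fertility." IZA Discussion Paper 16174.

Cellini, S. R., F. Ferreira and J. Rothstein (2010). "The Value of School Facility Investments: Evidence from a Dynamic Regression Discontinuity Design." *Quarterly Journal of Economics* 125, 215–261.

Ferman, B. and O. Tecchio (2025). "Dynamic LATEs with a Static Instrument." arXiv:2305.18114, January 2025 version.

Heckman, J. J. and R. Pinto (2018). "Unordered Monotonicity." *Econometrica* 86, 1–35.

Imbens, G. W. and J. D. Angrist (1994). "Identification and Estimation of Local Average Treatment Effects." *Econometrica* 62, 467–475.

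Lundborg, P., E. Plug and A. W. Rasmussen (2017). "Can Women Have Children and a Career? IV Evidence from IVF Treatments." *American Economic Review* 107, 1611–1637.

Rose, E. K. and Y. Shem-Tov (2026). "On Recoding Ordered Treatments as Binary Indicators." *Review of Economics and Statistics* 108, 1718–1728.

Vohra, V. and J. Goldin (2024). "Identifying the Cumulative Causal Effect of a Non-Binary Treatment from a Binary Instrument." NBER Working Paper 32425.

## A Proofs

### A.1 Proof of Proposition 3.1

By independence, the path $(D_j(z))_j$ has the law of the observed path given $Z=z$. It is therefore nondecreasing, so $D_j(z)=\mathbf 1\{S_z\le j\}$ almost surely.

Fix $t$ and put $\delta_k=Y_t(1,t-k)-Y_t(0)$. By exclusion, the outcome at $t$ under assignment $z$ is $Y_t(0)+\sum_{k=1}^t\delta_k\mathbf 1\{S_z=k\}$. By independence, $RF_t$ is the mean difference between these two outcomes:

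$$RF_t=\mathbb E\left[\sum_{k=1}^t\delta_k\Big(\mathbf 1\{S_1=k\ne S_0\}-\mathbf 1\{S_0=k\ne S_1\}\Big)\right].\tag{6}$$

For $k=1$, the two events are $C_1$ and the null event $F_1$. For $k\ge2$, split each event according to the other entry date. A unit is a never-taker before its earlier date and an always-taker from its later date on. In between, it is a complier if $S_1<S_0$ and a defier if $S_0<S_1$. The pieces are therefore:

| Other date | $S_1=k\ne S_0$ | $S_0=k\ne S_1$ |
|---|---|---|
| after $k$ (including $\infty$) | $(NT_{1:k-1},C_k)$ | $(NT_{1:k-1},F_k)$ |
| $\ell$, with $2\le\ell<k$ | $(NT_{1:\ell-1},F_{\ell:k-1},AT_k)$ | $(NT_{1:\ell-1},C_{\ell:k-1},AT_k)$ |
| $1$ | null, being contained in $F_1$ | $(C_{1:k-1},AT_k)$ |

The two columns list $\mathcal G_k^+$ and $\mathcal G_k^-$. Since $\mathbb E[\delta_k\mathbf 1_g]=\mathbb P(g)\Delta_t^{t-k}(g)$, equation (6) is (2). Since $D_t(z)=\sum_{k=1}^t\mathbf 1\{S_z=k\}$, the same calculation with every $\delta_k$ replaced by one gives (3). ∎

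### A.2 Proof of Corollary 3.1

By (3), the coefficients in (2) total $FS_t$, so the weights total one. If $FS_k<FS_{k-1}$, then $p_k^->0$ by (4). Thus (2) has a negative coefficient as well as the positive coefficient $\mathbb P(C_1)$, and one of the two is negative after division by $FS_t$. Finally, division by $FS_t>0$ preserves every sign, whereas division by $FS_t<0$ turns the coefficient of $\lambda_t$ negative. ∎

### A.3 Proof of Proposition 3.2

Substituting Assumption 3.1 and (4) into (2) gives

$$RF_t=FS_1\lambda_t-\sum_{k=2}^t\rho_k\lambda_{t-k+1},\qquad t=1,\dots,T.$$

The matrix of this system is $\mathbf P$, whose determinant is $(FS_1)^T>0$. ∎

### A.4 Proof of Proposition 3.3

Put $d=FS_1-FS_t$. By (2)–(4), $FS_1\lambda_t-RF_t$ is a linear combination of numbers in $[a,b]$ whose coefficients total $d$. In any such combination, if the negative coefficients total $-x$, the positive ones total $d+x$. Hence

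$$a(d+x)-bx\le FS_1\lambda_t-RF_t\le b(d+x)-ax,$$

which says that $\lambda_t\in I(x)$.

With one term per group, $x=\sum_{k=2}^tp_k^+$. Under the additional hypothesis, the terms for each $k$ merge into one with coefficient $\rho_k$, and then $x=r$. By (4), and because the groups in $\mathcal G_k^+$ are disjoint subsets of $\{S_1=k\}$,

$$r\le\sum_{k=2}^tp_k^+\le\mathbb P(2\le S_1\le t)=q_1.$$

The intervals $I(x)$ grow with $x$, which proves all the inclusions. The expression for $I(q_1)$ in (5) follows from $d=q_0-q_1$, which holds because $q_z=\mathbb E[D_t-D_1\mid Z=z]$. ∎

## B Comparison with the earlier bounds for general signs

FT's Proposition 3.3′ modifies (5) in two cases. When $a\ge0$, each $q_z$ that multiplies $a$ is replaced by $\max\{q_z-q_{1-z},0\}$. When $b<0$, the same replacement is made for each $q_z$ that multiplies $b$.

Since $\max\{q_z-q_{1-z},0\}=q_z-\min\{q_0,q_1\}$, their interval is (5) extended at each end by

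$$\frac{\min\{q_0,q_1\}}{FS_1}\Big(\max\{a,0\}+\max\{-b,0\}\Big).$$

Proposition 3.3 therefore implies their result. It is strictly tighter when $[a,b]$ excludes zero and, under each assignment, entry during periods $2,\dots,t$ has positive probability.
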